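# Noisy Non-Adaptive Group Testing: Definite Recovery Under False Negatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-adaptive group testing with $p$ items, a known number $k\asymp p^\theta$ of defectives, and tests that give false negatives with a fixed probability $\rho$ (Z-channel noise). We require the decoder to be *definite*: it may abstain with vanishing probability, but it may never output a wrong set. For all $\theta,\rho\in(0,1)$, we find the exact threshold on the number of tests under the Bernoulli and near-constant column weight designs. Although the zero-undetected-error capacity of the Z-channel equals its Shannon capacity, both designs fall strictly short of this value, and their rates differ even as $\theta\to0$. For $\theta\ge5/8$, the near-constant design is optimal among all non-adaptive designs for definite recovery, and uses no more tests than the best published scheme that is allowed to err. Finally, we give a layered design with a polynomial-time definite decoder. It attains the near-constant threshold if $\theta\le1/2$, if $\rho$ is sufficiently small, or if $\theta$ is sufficiently close to one.

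**Index Terms:** Group testing, Z-channel, zero-undetected-error capacity, hitting sets, linear programming.

## I. Introduction

Group testing seeks to identify a small set of defective items using tests on pools of items [3]. Without noise, the Definite Defectives algorithm [2] has two attractive features: it needs few tests, and every item that it declares defective really is defective. Scarlett and Johnson [1] carried the first feature over to noisy tests. Their Near-Definite Defectives (NDD) algorithms replace logical deductions by threshold rules, and so give up the second. In this paper, we ask whether the word "near" can be dropped, and what this costs.

If errors of both kinds can occur, every outcome is compatible with every defective set, and nothing is certain. This leaves the two one-sided channels of [1]. Under reverse Z-channel noise, the question reduces to the study of the COMP algorithm (Section II-F). Under Z-channel noise, no negative test excludes any item, so certainty must come from the positive tests together with the number of defectives. This case is our subject.

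### A. Problem Setup

The defective set $S$ is uniform over the $k$-subsets of $\{1,\dots,p\}$, where $k\asymp p^\theta$ is known and $\theta\in(0,1)$. The $n$ tests are the rows of a binary matrix chosen in advance. Each test is independently *muted* with probability $\rho\in(0,1)$. A test is positive if and only if it contains a defective item and is not muted.

We consider sequences of problems having a *rate*
$$R=\lim_{p\to\infty}\frac{k\log(p/k)}{n}\in(0,\infty).$$
Logarithms are natural, and rates are in nats per test unless stated otherwise. Thus $n/k\sim(1-\theta)(\log p)/R$, and in particular $k=o(n)$. We write "w.h.p." for "with probability tending to one".

We consider two standard random designs with parameter $\nu>0$:

- In the *Bernoulli design* (B), each item joins each test independently with probability $\nu/k$.
- In the *near-constant column weight design* (NC) [4], each item independently draws $\Delta$ tests uniformly with replacement, where $k\Delta/n\to\nu$.

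### B. Definite Decoding

**Definition 1.** A decoder is *definite* if it outputs either a $k$-set or the symbol $\perp$, and the probability that it outputs a set other than $S$ is exactly zero. We write $P_\perp$ for the probability of the output $\perp$.

A set of items is a *cover* if it meets every positive test. Given the outcomes, a $k$-set has positive posterior probability if and only if it is a cover. Hence the best definite decoder succeeds exactly when $S$ is the only cover of size $k$.

The resulting guarantee does not depend on the noise model. The output is still never wrong if the false negatives are chosen adversarially, or if fewer than $k$ items are defective. For example, in the file comparison problem discussed in [1], an attacker who alters at most $k$ files and engineers hash collisions can force an abstention, but not a wrong answer.

### C. Related Work

The closest results on group testing are the following.

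- NDD algorithms were analyzed for the Bernoulli design in [1], and for constant column weight in [5]. Exact thresholds with vanishing error probability were then obtained in [6] for symmetric noise, and in [7] for general binary noise under constant column weight. For the Z-channel, the polynomial-time SPEX algorithm [7, Thm. 1.3 and Sec. 1.5.2] achieves every rate below
$$\max_{\nu>0}\min\Big\{C(\nu),\frac{1-\theta}{\theta}E_{\rm NC}(\nu)\Big\},\tag{1}$$
with $C$ and $E_{\rm NC}$ defined in Section II-B. These Z-channel decoders are not definite.
- Without noise, decoding amounts to finding a cover after the items in negative tests have been deleted [2], [8], and the optimal rate over all designs is known [9]. A related random set cover problem is studied in [10]. The deletion step is unavailable to us.
- The one-sided guarantees of [11] concern noiseless tests, and are required only with high probability.

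In channel coding, Definition 1 is known as zero-undetected-error decoding. Forney [12] gave a lower bound on the corresponding capacity using i.i.d. codes, and constant-composition codes improve on it [13], [14]. Our functions $I_{\rm B}$ and $I_{\rm NC}$ below are group testing analogs of these two bounds. For the Z-channel, the zero-undetected-error capacity equals the Shannon capacity $C_{\rm Z}(\rho)$, by a theorem of Pinsker and Sheverdyaev [15]. See [16] for a review. To our knowledge, this criterion has not been studied for group testing under Z-channel noise.

## II. Summary of Main Results

### A. Highlights

- Theorem 1 gives the exact threshold for definite recovery under both random designs, for all $\theta$, $\rho$ and $\nu$. In sparse regimes, the obstruction is a cover that is *disjoint* from $S$, and it appears strictly below capacity.
- Theorem 2 determines the best definite rate over all non-adaptive designs when $\theta\ge\theta_0(\rho)$, where $\theta_0(\rho)<5/8$. In this range, the rate equals (1).
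- Theorem 3 gives polynomial-time definite decoders. They match the near-constant threshold for $\theta\le1/2$, for small $\rho$, and for $\theta$ near one.

### B. Preliminaries

**Notation.** For a given $\nu$, let
$$a=(1-\rho)e^{-\nu},\qquad w=(1-\rho)(1-e^{-\nu}).$$
Under either design, $w$ is the asymptotic fraction of positive tests. A positive test containing exactly one defective is *private* to that defective. Thus $a$ is the typical fraction of a defective's tests that are private to it.

Let $L(z)=-\log(1-e^{-z})$ and, as in [1], let $D_z(\nu)=\nu\log(\nu/z)-\nu+z$. Define
$$E_{\rm B}(\nu)=\nu a,\qquad E_{\rm NC}(\nu)=-\nu\log(1-a),$$
$$I_{\rm B}(\nu)=wL(\nu),\qquad I_{\rm NC}(\nu)=\max_{z>0}\{wL(z)-D_z(\nu)\}.$$
The maximizing $z$ is the unique solution of
$$z+\frac{wz}{e^z-1}=\nu,\tag{2}$$
whose left-hand side increases from $w$ to $\infty$. It satisfies $\nu-w<z<\nu$.

We also write $C(\nu)=H_2(w)-(1-e^{-\nu})H_2(\rho)$ for the mutual information of one test, where $H_2$ is the binary entropy. Then $\max_\nu C(\nu)=C_{\rm Z}(\rho)$. Appendix B shows that
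$$I_{\rm B}(\nu)<I_{\rm NC}(\nu)<C(\nu).\tag{3}$$

**Inequalities.** By Lemma 5 in Appendix A, if $z\ge\nu-1+e^{-\nu}$, then
$$(e^{s\nu}-1)L(sz)\ge s\,(e^\nu-1)L(z)\qquad\text{for all }s\in(0,1].\tag{4}$$
This applies to $z=\nu$ and to the solution of (2).

We use the Chernoff, Hoeffding, McDiarmid and Harris inequalities [17]. We also use the Efron–Stein inequality in the following form [17, Thm. 3.1]. If $Z$ is a function of independent variables and $Z^{(v)}$ does not depend on the variable $v$, then $\operatorname{Var}Z\le\sum_v\mathbb E[(Z-Z^{(v)})^2]$.

### C. Random Designs

**Theorem 1** (Exact thresholds). *Fix $\theta,\rho\in(0,1)$ and $\nu>0$. Let $(I,E)=(I_{\rm B},E_{\rm B})$ for the Bernoulli design and $(I,E)=(I_{\rm NC},E_{\rm NC})$ for the near-constant design, and set*
$$R^*=\min\Big\{I(\nu),\ \frac{1-\theta}{\theta}E(\nu)\Big\}.$$

1. **[Achievability]** *If $R<R^*$, then w.h.p. $S$ is the only cover of size $k$.*
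2. **[Converse]** *If $R>R^*$, then every definite decoder has $P_\perp\to1$. If $R>I(\nu)$, then w.h.p. there is a cover of size $k$ disjoint from $S$.*

*Proof.* See Section III.

We write $R_{\rm B}$ and $R_{\rm NC}$ for the two thresholds maximized over $\nu$.

**Remark 1.**

1. With $\phi(x)=x\log(1/x)$ and $x=e^{-\nu}$, we have
$$R_{\rm B}=(1-\rho)\max_{0<x<1}\min\Big\{\phi(1-x),\frac{1-\theta}{\theta}\phi(x)\Big\}.\tag{5}$$
Since $\phi$ peaks at $1/e$ and $e\,\phi(1-1/e)=0.788\ldots$, this gives
$$R_{\rm B}=\frac{1-\rho}{e}\quad(\theta\le0.44),\qquad R_{\rm B}=\frac{(1-\theta)(1-\rho)}{\theta e}\quad(\theta\ge0.56).$$
2. The first value strictly exceeds the NDD guarantee for the Z-channel in [1], which is at most $\max_\nu\nu D_{\rho+a}(\rho)<\max_\nu\nu a$. It also equals $C_{\rm Z}(\rho)$ to first order as $\rho\to1$. The second value meets the converse of [1, Thm. 2], which was proved for $\rho<1/2$ and arbitrary decoders.
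3. By (3), certainty has a strictly positive price on both designs for small $\theta$. The price persists as $\rho\to0$. In contrast, at $\rho=0$ the negative tests become reliable, and for small $\theta$ the consistent set is unique at all rates below one bit per test [8]. The table gives numerical values for small $\theta$, in bits per test.

| | $\rho\to0$ | $\rho=0.1$ | $\rho=0.5$ |
|---|---|---|---|
| Capacity $C_{\rm Z}(\rho)$ | 1 | 0.763 | 0.322 |
| $R_{\rm NC}$ | 0.759 | 0.647 | 0.306 |
| $R_{\rm B}$ | 0.531 | 0.478 | 0.265 |

### D. Arbitrary Designs

Let $\nu^*$ maximize $E_{\rm NC}$, and define
$$E^*=E_{\rm NC}(\nu^*),\qquad\theta_0(\rho)=\frac{E^*}{E^*+I_{\rm NC}(\nu^*)}.$$
Appendix B shows that $\nu^*\in(\log2,1)$ and $\theta_0(\rho)<5/8$ for every $\rho$.

**Theorem 2** (Optimality in dense regimes). *Fix $\theta,\rho\in(0,1)$. If $R>\frac{1-\theta}{\theta}E^*$, then $P_\perp\to1$ for every non-adaptive design and every definite decoder. Consequently, for $\theta\ge\theta_0(\rho)$, the supremum of the rates at which $P_\perp\to0$ is possible equals*
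$$R_{\rm NC}=\frac{1-\theta}{\theta}E^*.$$

*Proof.* The first claim is proved in Section IV. The second follows from it and from Theorem 1 with $\nu=\nu^*$.

For $\theta\ge\theta_0(\rho)$, the rate (1) takes the same value, by (3). Definite recovery then needs asymptotically the same number of tests as SPEX.

### E. Polynomial-Time Decoding

For $\nu\in(0,1)$, let $J(\nu)=\nu D_{\rm KL}(a\,\|\,\nu a)>0$, where $D_{\rm KL}$ is the binary relative entropy.

**Theorem 3** (Efficient definite decoding). *Fix $\theta,\rho\in(0,1)$. There exist a design of rate $R$ and a polynomial-time definite decoder with $P_\perp\to0$ if either of the following holds:*

1. *For some $\nu>0$, $\ R<\min\big\{I_{\rm NC}(\nu),\ \frac{1-\theta}{\theta}\min\{E_{\rm NC}(\nu),I_{\rm NC}(\nu)\}\big\}$.*
2. *For some $\nu\in(0,1)$, $\ R<\min\big\{J(\nu),\ \frac{1-\theta}{\theta}E_{\rm NC}(\nu)\big\}$.*

*In particular, every rate below $R_{\rm NC}$ is achieved in polynomial time if $\theta\le1/2$, if $\rho$ is below an absolute constant $\rho_0>0$, or if $\theta\ge E^*/(E^*+J(\nu^*))$.*

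*Proof.* See Section V, and Appendix B for the last sentence.

In the first case, the running time contains a very large constant factor that depends on the gap to the threshold.

### F. Comparison of the Channels

Under reverse Z-channel noise, a test without defectives turns positive with probability $\rho$, and no other errors occur. A $k$-set is then possible if and only if it avoids all negative tests. The best definite decoder therefore succeeds exactly when COMP does, that is, when every non-defective is in a negative test.

Under either random design, there are w.h.p. $(a+o(1))n$ negative tests. Each non-defective independently avoids them with probability $e^{-(E+o(1))n/k}$. The threshold is thus $(1-\theta)E(\nu)$, which is the COMP rate of [1], [5].

For the optimized Bernoulli design, this equals $(1-\theta)(1-\rho)/e$. It is strictly below (5) for all $\theta$ and $\rho$: take $x=1-1/e$ when $\theta\le1/2$, and $x=1/e$ otherwise. The NDD bounds of [1] favor the reverse Z-channel for small $\theta$. For definite recovery under Bernoulli testing, false negatives are always the cheaper kind of noise.

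## III. Proof of Theorem 1 (Random Designs)

We condition on $S$ and treat both designs together. Let $z=\nu$ for the Bernoulli design, and let $z$ solve (2) for the near-constant design. In both cases, $I=wL(z)-D_z(\nu)$.

For $T\subseteq S$, call a test *$T$-open* if it is not muted and contains no item of $S\setminus T$. Let $V_T$ count these tests. Then $U_T=V_T-V_\emptyset$ counts the positive tests whose defectives all lie in $T$.

**Lemma 1.** *With probability $1-e^{-n^{\Omega(1)}}$, simultaneously for all $T\subseteq S$ and with $s=|T|/k$,*
$$V_T=nae^{s\nu}+o(n),\qquad U_T=na(e^{s\nu}-1)+o(n).$$

*Proof.* The mean of $V_T$ is $n(1-\rho)e^{-(1-s)\nu}+o(n)$. It is a function of $O(n)$ independent variables, namely the noise and either the rows or the draws of the defectives. Each variable changes it by at most one. By McDiarmid's inequality, a deviation of $n/(\log p)^{1/4}$ has probability $e^{-\Omega(n/\sqrt{\log p})}$. There are only $2^k=e^{O(n/\log p)}$ sets $T$. ∎

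Let $P(\ell,u)$ be the probability that $\ell$ independent columns cover a fixed set of $u$ tests.

**Lemma 2.** *For large $p$, we have $P(\ell,u)\le(2\nu\ell/k)^u$. Moreover, fix $\delta>0$ and $\zeta>0$, with $\zeta=\nu$ in the Bernoulli case. Uniformly in $s=\ell/k\in[\delta,1]$ and $u\le n$,*
$$\log P(\ell,u)\le-uL(s\zeta)+snD_\zeta(\nu)+o(n).\tag{6}$$

*Proof.* For the Bernoulli design, both claims follow from $P(\ell,u)=(1-(1-\nu/k)^\ell)^u$.

For the near-constant design, each of the $u$ tests needs its own draw, so $P(\ell,u)\le(\ell\Delta/n)^u$. To prove (6), consider a *Poisson model* in which each column places an independent $\mathrm{Poisson}(\zeta/k)$ number of draws in each test. Let $\mathcal E$ be the event that each of the $\ell$ columns makes exactly $\Delta$ draws. Conditioning on $\mathcal E$ gives the near-constant design. By Stirling's formula and $k\log\Delta=o(n)$,
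$$\mathbb P[\mathcal E]=\exp\big(-snD_\zeta(\nu)+o(n)\big).\tag{7}$$
The covering probability in the Poisson model is $e^{-uL(s\zeta)}$. Dividing it by (7) proves (6). ∎

### A. Achievability

We prove a quantitative statement, which we will use again in Section V.

**Proposition 1.** *If $R<I$ and $\epsilon>0$, then for large $p$,*
$$\mathbb P[S\text{ is not the only cover of size }k]\le ke^{-(E-\epsilon)n/k}+p^{-1}.$$

If also $R<\frac{1-\theta}{\theta}E$, the right-hand side vanishes for small $\epsilon$. This proves the first part of Theorem 1.

*Proof.* **Private tests.** Fix $i\in S$. Condition on the noise and the other defective columns, with $V_{\{i\}}=(a+o(1))n$. For the Bernoulli design, $U_{\{i\}}$ is $\mathrm{Binomial}(V_{\{i\}},\nu/k)$. For the near-constant design, each draw of $i$ finds a new $\{i\}$-open test with conditional probability at least $a-o(1)$.

In either case, for a large enough constant $\tau$,
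$$\mathbb E[e^{-\tau U_{\{i\}}}]\le e^{-(E-\epsilon/2)n/k}.$$
By Markov's inequality, for a small enough constant $\eta>0$,
$$\mathbb P[U_{\{i\}}<\eta\log p]\le e^{-(E-\epsilon)n/k}.$$
We may therefore assume that every defective has at least $\eta\log p$ private tests, and that Lemma 1 holds.

Any other cover of size $k$ replaces a set $T\subseteq S$ of some size $\ell\ge1$ by $\ell$ non-defectives. These must cover the $U_T$ tests defined above, and their columns are independent of those tests.

**Small replacements.** Choose $\delta>0$ with $\eta\log\frac1{2\nu\delta}\ge4$. Since $U_T\ge\ell\eta\log p$, the expected number of covers with a given $\ell<\delta k$ is at most
$$p^{2\ell}(2\nu\delta)^{\ell\eta\log p}\le p^{-2\ell}.$$
These terms sum to at most $2p^{-2}$.

**Large replacements.** For $\ell=sk\ge\delta k$, there are at most $2^k(ep/\ell)^\ell=e^{sRn+o(n)}$ candidates. We apply (6) with $\zeta=z$, then (4) and the identity $a(e^\nu-1)=w$:
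$$\frac1n\log P(\ell,U_T)\le-a(e^{s\nu}-1)L(sz)+sD_z(\nu)+o(1)\le-sI+o(1).$$
The expected number of such covers is at most $ke^{-\delta(I-R)n+o(n)}$. Adding the failure probabilities completes the proof. ∎

### B. Converse

**Case 1: $R>\frac{1-\theta}{\theta}E$.** Fix $T\subseteq S$ with $|T|=\lfloor k/\log p\rfloor$, and condition on the noise and the columns of $S\setminus T$. W.h.p., $V_T=(a+o(1))n$. Each item of $T$ independently avoids all $T$-open tests with probability
$$e^{-(E+o(1))n/k}\ge k^{-1+\Omega(1)}.$$
Hence w.h.p. some $i\in T$ does so. Then $S\setminus\{i\}$ is a cover, and adding any non-defective gives a second cover of size $k$.

**Case 2: $R>I$.** Condition on the set $\mathcal Y$ of positive tests, with $|\mathcal Y|=(w+o(1))n$. The non-defective columns are independent of $\mathcal Y$. We first cover almost all of $\mathcal Y$ with slightly fewer than $k$ non-defectives, and then spend the saved items on the remainder.

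Let $\beta<1$ be close to one, and set $k'=\lfloor\beta k\rfloor$. For the Bernoulli design, let $y=\beta\nu$. For the near-constant design, let $y$ solve $y+wy/(e^y-1)=\beta\nu$. Define
$$\zeta=y/\beta,\qquad I_\beta=wL(y)-\beta D_\zeta(\nu).$$
Since $I_\beta\to I$ as $\beta\to1$, we can fix $\beta$ so that $\Gamma:=\beta R-I_\beta>0$.

**Lemma 3.** *We have $P(k',|\mathcal Y|)\ge e^{-nI_\beta-o(n)}$. Moreover, conditioned on $k'$ columns covering $\mathcal Y$, the following holds w.h.p. for every subset $A$ of these columns. With $t=|A|/k'$, the number of tests of $\mathcal Y$ met by no column outside $A$ is*
$$nw\,\frac{e^{ty}-1}{e^y-1}+o(n).\tag{8}$$

*Proof.* For the near-constant design, use the Poisson model with parameter $\zeta$, and let $\mathcal C$ be the event that $\mathcal Y$ is covered. Given $\mathcal C$, the tests are independent. The number of draws in a test is Poisson with parameter $y+o(1)$, conditioned to be positive if the test is in $\mathcal Y$. The total number of draws thus has mean
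$$n\Big(y+\frac{wy}{e^y-1}\Big)+o(n)=k'\Delta+o(n).$$

With probability at least $1/2$, the total inside $\mathcal Y$ is within $n^{2/3}$ of its mean. The total outside $\mathcal Y$ is an independent Poisson variable of mean $\Theta(n)$, so it takes any given integer value within $o(n)$ of its mean with probability $e^{-o(n)}$. The overall total therefore equals $k'\Delta$ with probability $e^{-o(n)}$.

Given the counts in each test, the draws are assigned to columns independently and uniformly. They are split equally with probability at least $(e\sqrt\Delta)^{-k'}=e^{-o(n)}$. Hence $\mathbb P[\mathcal E\mid\mathcal C]=e^{-o(n)}$. The first claim follows from (7) and
$$P(k',|\mathcal Y|)=\mathbb P[\mathcal C]\,\mathbb P[\mathcal E\mid\mathcal C]/\mathbb P[\mathcal E].$$

Given $\mathcal C$, each test of $\mathcal Y$ is independently missed by all columns outside $A$ with probability $\frac{e^{ty}-1}{e^y-1}+o(1)$. By Hoeffding's inequality, a deviation of $\epsilon n$ has probability $e^{-\Omega(n)}$ for each fixed $\epsilon>0$. This bound survives a union bound over the $2^{k'}$ sets $A$ and conditioning on $\mathcal E$.

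For the Bernoulli design, the tests are already independent, and the same argument applies without $\mathcal E$. ∎

Split the non-defectives into $2k$ groups of size $M=\lfloor(p-k)/(3k)\rfloor$, and at least $(p-k)/3$ spare items.

**First step: covering almost everything.** We use a planting argument in the style of [18]. A *transversal* consists of one item from each of the first $k'$ groups. Let $Z$ count the transversals that cover $\mathcal Y$. Since $k'\log M=\beta Rn+o(n)$, Lemma 3 gives
$$\mu:=\mathbb E[Z]\ge e^{\Gamma n-o(n)}.$$

Choose a uniformly random transversal, and replace its columns by fresh columns conditioned to cover $\mathcal Y$. Call these columns *planted*. The modified matrix has density $Z/\mu$ with respect to the original law. It therefore has more than $\mu/p$ covering transversals with probability at least $1-1/p$.

Condition on planted columns satisfying (8), and fix a small $\delta>0$ with $\delta\beta R<\Gamma$. Consider a transversal that differs from the planted one in a set $A$ of $tk'$ groups. To be a cover, its $tk'$ unplanted columns must cover the tests counted in (8). For $t\ge\delta$, we apply (6), followed by (4) with $y$ in place of both $\nu$ and $z$. This bounds the probability by
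$$\exp\Big(-nw\frac{e^{ty}-1}{e^y-1}L(ty)+t\beta nD_\zeta(\nu)+o(n)\Big)\le e^{-tnI_\beta+o(n)}.$$

There are at most $2^{k'}M^{tk'}=e^{t\beta Rn+o(n)}$ transversals with a given $t$. The expected number of covering transversals with $t\le1-\delta$ is therefore at most
$$e^{\delta\beta Rn+o(n)}+e^{(1-\delta)\Gamma n+o(n)}\le\mu e^{-\Omega(n)}.$$
By Markov's inequality, w.h.p. there are fewer than $\mu/p$ of them. So w.h.p. some covering transversal has $t>1-\delta$.

Discard its planted columns. By (8), these meet at most $\delta'n$ tests of $\mathcal Y$, where $\delta'\to0$ as $\delta\to0$. The remaining columns belong to the original matrix. Thus, w.h.p., at most $k'$ items from the first $k'$ groups cover all but $\delta'n$ positive tests.

**Second step: covering the rest.** Choose a constant $c>0$ such that $c\log p\le\nu n/(2k)$ and $p^c\le\sqrt M$ for large $p$. Suppose that $u>k/\log p$ tests remain, with $2^{-i-1}n<u\le2^{-i}n$. Then $i=O(\log\log p)$. Let
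$$g=\Big\lfloor\frac{c\log p}{i+2}\Big\rfloor,$$
so that $g\to\infty$ and $g\le u/2$.

A fresh column has weight at least $\nu n/(2k)$ with probability at least $1/2$, and is uniform given its weight. It therefore contains at least $g$ of the remaining tests with probability at least
$$\frac12\Big(\frac{u-g}{n}\Big)^g\ge\frac12\,2^{-(i+2)g}\ge\frac1{2\sqrt M}.$$
An unused group contains such an item except with probability $e^{-\sqrt M/2}$. We add this item and repeat with the next group.

The number of items added at scale $i$ is at most $1+O((i+2)2^{-i}k)$, with a constant independent of $\delta$. Summing over $i\ge\lfloor\log_2(1/\delta')\rfloor$ gives at most $(1-\beta)k/2$ items when $\delta$ is small.

W.h.p. every test contains a spare item, so the last $k/\log p$ tests can be covered one at a time. In total, we have used fewer than $k$ non-defectives. Padding with further non-defectives gives a cover of size $k$ disjoint from $S$. ∎

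## IV. Proof of Theorem 2 (Arbitrary Designs)

We show that w.h.p. some defective has no private test. As in Case 1 above, this forces an abstention. The use of Harris's and Jensen's inequalities follows the noiseless arguments of [19], [20], [9]. We use a variance bound in place of the independent families of items in [9].

Fix the design. The bounds below are uniform over designs, so they also cover random ones. By the assumption on $R$, there is $\epsilon\in(0,1/2)$ with $E^*n/k\le(1-2\epsilon)\log k$ for large $p$.

Let $S_0$ contain each item independently with probability $\pi=(1-\epsilon)k/p$. W.h.p., $|S_0|\le(1-\epsilon/2)k$, and in this case we obtain $S$ by adding uniformly chosen items to $S_0$. Otherwise, we draw $S$ afresh. Then $S$ is uniform.

**Pruning.** Let $s_0=(4\log p)/\pi$. A test with more than $s_0$ items contains fewer than two items of $S_0$ with probability at most $p^{-4+o(1)}$. W.h.p. no such test is private, so we discard them all.

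The remaining tests contain $O(p\log^2p)$ item–test incidences. Hence the set $\mathcal V$ of items lying in at most $d=\log^3p$ remaining tests has size $(1-o(1))p$.

Call $j\in\mathcal V$ *masked* if each remaining test containing $j$ is muted or contains an item of $(S_0\cap\mathcal V)\setminus\{j\}$. Let $Z$ count the masked items. It suffices to find a masked defective.

**Mean.** Let $v_t$ be the number of items of $\mathcal V$ in the remaining test $t$, and let $\nu_t=\pi(v_t-1)$. Tests with $v_t=0$ play no role. By Harris's inequality,
$$\mathbb P[j\text{ masked}]\ge\prod_{t\ni j}\big(1-(1-\rho)e^{-\nu_t}\big).$$
Since $v_t=\nu_t/\pi+1$, we obtain
$$-\sum_{j\in\mathcal V}\log\mathbb P[j\text{ masked}]\le-\sum_tv_t\log\big(1-(1-\rho)e^{-\nu_t}\big)\le n\Big(\frac{E^*}{\pi}+\log\frac1\rho\Big).$$
Jensen's inequality now gives, for large $p$,
$$\mathbb E[Z]\ge p\,k^{-\frac{1-2\epsilon}{1-\epsilon}-o(1)}\ge\frac pk\,k^\epsilon.$$

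**Variance.** The count $Z$ is an increasing function of independent indicators, one for each event $\{j\in S_0\}$ with $j\in\mathcal V$ and one for each remaining test being muted. Let $Z^{(v)}$ be its value when the indicator $v$ is set to zero.

One indicator affects at most $ds_0$ items, so $0\le Z-Z^{(v)}\le ds_0$. Each masked item is kept masked by some set of at most $d$ indicators, one for each of its tests. Hence $\sum_v(Z-Z^{(v)})\le dZ$. The Efron–Stein inequality gives
$$\operatorname{Var}Z\le d^2s_0\,\mathbb E[Z].$$
Since $d^2s_0=O((p/k)\log^7p)=o(\mathbb E[Z])$, w.h.p. $Z\ge(p/k)k^\epsilon/2$.

**Conclusion.** If a masked item lies in $S_0$, we are done. Otherwise, the at least $\epsilon k/2$ added defectives all avoid the masked items with probability at most $e^{-\epsilon kZ/(2p)}\to0$. ∎

## V. Proof of Theorem 3 (Polynomial-Time Decoding)

Assigning items to small blocks of tests is a standard device in fast group testing [21], [22], and linear programming was applied to group testing in [23]. Our relaxation enforces the constraints of each block exactly. We analyze it through a dual witness, as Feldman and Stein [24] did for expander codes.

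### A. Design and Decoder

Fix a constant $\lambda>0$ and a binary $m\times Q$ matrix $G$, neither depending on $p$. The design has
$$\Lambda=\Big\lfloor\frac{\lambda\log(p/k)}{mR}\Big\rfloor$$
layers, each consisting of $B=\lceil k/\lambda\rceil$ blocks of $m$ tests. Its rate is therefore $R$.

In each layer, each item independently chooses a uniform block and a uniform *symbol* $\sigma\in\{1,\dots,Q\}$. It joins the tests of that block specified by column $\sigma$ of $G$. A *local cover* of a block is a set of symbols whose columns meet every positive test of that block.

> **Definite decoder.**
>
> 1. Form the following linear program. Its variables are $x\in[0,1]^p$ with $\sum_jx_j=k$ and, for each block $b$, a probability distribution $\mu_b$ on the local covers $\mathcal U$ of $b$. For each $b$ and $\sigma$, require
> $$\sum_{j\text{ choosing }(b,\sigma)}x_j\ge\mu_b(\{\mathcal U:\sigma\in\mathcal U\}).$$
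> 2. Find a feasible point. If $x$ is the indicator of a set $\widehat S$, and the minimum of $\sum_{j\in\widehat S}x_j$ over all feasible points is $k$, output $\widehat S$. Otherwise, output $\perp$.

The program has polynomial size. The indicator of $S$ is always feasible, so the decoder is definite. It succeeds whenever no other $x$ is feasible.

### B. A Sufficient Condition for Success

A *scoring rule* assigns weights $\omega_b(\sigma)\in[0,1]$ to the symbols of each block $b$. The weights depend only on the outcomes of $b$ and on the symbols $\sigma_i$ chosen by its defectives. We require that $\omega_b(\sigma_i)\in\{0,1\}$ for these defectives, and that
$$\sum_{\sigma\in\mathcal U}\omega_b(\sigma)\ge\sum_{i\in S\text{ choosing }b}\omega_b(\sigma_i)\qquad\text{for every local cover }\mathcal U.\tag{9}$$

An item's *score* in a layer is the weight of its chosen block and symbol. Given $S$, its scores in different layers are independent. The rule is used only in the analysis.

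**Lemma 4.** *Suppose that a given defective scores zero in a given layer with probability at most $f+o(1)$, where $f\in(0,1)$. Suppose also that there are constants $\tau\in(0,1-f)$ and $\delta>0$ such that, for large $p$:*

- *(a) The total score of a given non-defective exceeds $\tau\Lambda$ with probability at most $(k/p)p^{-\delta}$.*
- *(b) $f^\Lambda\le p^{-\delta}/k$.*

*Then $P_\perp\to0$.*

*Proof.* Fix $\tau'\in(\tau,1-f)$. Call a defective *weak* if its total score is below $\tau'\Lambda$. Call a non-defective *strong* if its total score exceeds $\tau\Lambda+1$.

Recall that $\Lambda=\Theta(\log p)$. By the Chernoff and Markov inequalities, w.h.p. there are at most $kp^{-\delta'}$ weak defectives, for some constant $\delta'>0$. By (b), the Chernoff bound and a union bound, w.h.p. every defective has total score at least $\eta\Lambda$, for some constant $\eta\in(0,1)$.

Condition on the defectives' choices and the noise. This fixes all weights and leaves the non-defectives independent. By (a) and Markov's inequality, w.h.p. the conditional probability that a non-defective scores more than $\tau\Lambda$ is at most $(k/p)p^{-\delta/2}$.

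For a large constant $K$, the following three statements then hold w.h.p.

- *Each defective shares blocks with at most $K$ strong non-defectives.* A strong item that chooses a given block scores more than $\tau\Lambda$ in the other layers. The expected number of strong items meeting a given defective is therefore at most $p\Lambda B^{-1}(k/p)p^{-\delta/2}=p^{-\delta/2+o(1)}$. By independence, the probability of having more than $K$ is at most $p^{-K\delta/3}$, and we take a union bound over $S$.
- *Any two items share at most $K$ blocks.* Unconditionally, this fails with probability at most $p^2(\Lambda/B)^K$.
- *Each non-defective lies in at most $K$ blocks containing a weak defective.* This fails with probability at most $p(\Lambda\lambda p^{-\delta'})^K$.

Give each block a multiplier $c_b$. Set $c_b=0$ if $b$ contains a strong non-defective. Otherwise, set $c_b=1/\eta$ if $b$ contains a weak defective, and $c_b=1$ if it does not. Let $W_j$ be the total score of item $j$ with these multipliers applied. Then:

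- A strong non-defective has $W_j=0$.
- Any other non-defective has $W_j\le\tau\Lambda+1+K/\eta$.
- A weak defective has $W_j\ge(\eta\Lambda-K^2)/\eta$.
- Any other defective has $W_j\ge\tau'\Lambda-K^2$.

Thus $\min_{i\in S}W_i>\max_{j\notin S}W_j$ for large $p$. On the other hand, (9) shows that every feasible point satisfies
$$\sum_jx_jW_j\ge\sum_bc_b\sum_{\mathcal U}\mu_b(\mathcal U)\sum_{\sigma\in\mathcal U}\omega_b(\sigma)\ge\sum_{i\in S}W_i.$$
Since $x\in[0,1]^p$ and $\sum_jx_j=k$, this forces $x$ to be the indicator of $S$. ∎

### C. Choice of the Blocks

Write $I=I_{\rm NC}(\nu)$ and $E=E_{\rm NC}(\nu)$. We use repeatedly that
$$m\Lambda/\lambda\sim(1-\theta)(\log p)/R.\tag{10}$$

**Case 1 (large blocks).** Choose $I'<I$ and $\epsilon>0$ such that
$$R<(1-2\epsilon)I',\qquad R<\frac{1-\theta}{\theta}\big(\min\{E,I'\}-3\epsilon\big).\tag{11}$$
Let $F=\min\{E-\epsilon,I'\}$, and choose an integer $A\ge\max\{I'/\epsilon,\,4I'/F\}$. For a large integer $\lambda$, set
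$$Q=\lambda^{A+1},\qquad m=\Big\lceil\frac{A\lambda\log\lambda}{I'}\Big\rceil.$$
Draw $G$ from the near-constant design with $\lceil\nu m/\lambda\rceil$ draws per column.

Call a block *good* if it has $\ell\le2\lambda$ defectives, they have distinct symbols, and their symbol set $\mathcal U_0$ is the only local cover of size $\ell$.

As $p\to\infty$, the number of defectives in the block of a given defective converges in law to $1+\mathrm{Poisson}(\lambda)$. This is within $\lambda^{2/3}$ of $\lambda$ except with probability $e^{-\Omega(\lambda^{1/3})}$. For such $\ell$, the symbols are distinct except with probability $4\lambda^2/Q$. Given that they are distinct, $\mathcal U_0$ is a uniform $\ell$-set.

We apply Proposition 1 with $(Q,\ell,m)$ in place of $(p,k,n)$, as $\lambda\to\infty$. The sparsity exponent is $1/(A+1)$ and the rate is $I'<I$. Averaged over $G$, the limiting probability that the block is not good is thus, for large $\lambda$, at most
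$$e^{-\Omega(\lambda^{1/3})}+\frac{4\lambda^2+1}{Q}+2\lambda e^{-(E-\epsilon)m/\lambda}\le f:=10\lambda e^{-Fm/\lambda}.$$
Fix a matrix $G$ meeting this bound. By the choice of $A$, for large $\lambda$,
$$f\le10\lambda^{-3},\qquad\log(1/f)\ge\big(\min\{E,I'\}-3\epsilon\big)m/\lambda.\tag{12}$$

Let $\gamma=1/(2\lambda+1)$. In a good block, give weight $1$ to the symbols of $\mathcal U_0$ and weight $1-\gamma$ to all others. In any other block, use weight zero.

In a good block, a local cover other than $\mathcal U_0$ has at least $\ell+1$ symbols, since a smaller one could be padded to a second local cover of size $\ell$. Its weight is at least $(\ell+1)(1-\gamma)\ge\ell$. Hence (9) holds.

Take $\tau=1-\epsilon\gamma$. By (12), $\tau<1-f$ for large $\lambda$. A non-defective can score more than $\tau\Lambda$ only by sharing both block and symbol with a defective in more than $(1-\epsilon)\Lambda$ layers. In each layer, this has probability at most $k/(BQ)\le\lambda^{-A}$. For large $\lambda$, the overall probability is at most
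$$2^\Lambda\lambda^{-A(1-\epsilon)\Lambda}\le\exp\big(-(1-2\epsilon)I'm\Lambda/\lambda\big).$$
We now fix such a $\lambda$ and let $p\to\infty$. Condition (a) of Lemma 4 follows from (10) and the first inequality in (11). Condition (b) follows from (10), (12) and the second inequality in (11).

**Case 2 (single tests).** Take $m=Q=1$, $G=(1)$ and $\lambda=\nu$. Give a block weight one if its test is private, and weight zero otherwise. Then (9) holds.

In each layer, a defective scores one with probability $a+o(1)$, and a non-defective does so with probability $\nu a+o(1)$. Set $f=1-a$. Since $R<J(\nu)$, there is $\tau\in(\nu a,a)$ with $R<\nu D_{\rm KL}(\tau\,\|\,\nu a)$. The Chernoff bound and (10) give condition (a). Condition (b) follows from (10) and $R<\frac{1-\theta}{\theta}E$. ∎

## VI. Conclusion

We have found the exact cost of recovering the defective set with certainty under Z-channel noise for the two standard random designs, and for arbitrary non-adaptive designs when $\theta\ge\theta_0(\rho)$.

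Two questions remain open. First, for $\theta<\theta_0(\rho)$ we know only that the best definite rate over all designs lies between $R_{\rm NC}$ and $\min\{C_{\rm Z}(\rho),\frac{1-\theta}{\theta}E^*\}$. In particular, we have not ruled out a structured design that reaches capacity. Second, for larger $\rho$, Theorem 3 leaves an interval of $\theta$ above $1/2$ in which we do not attain $R_{\rm NC}$ in polynomial time.

## Appendix

### A. A Technical Lemma

**Lemma 5.** *If $\nu>0$ and $z\ge\nu-1+e^{-\nu}$, then $s\mapsto(e^{s\nu}-1)L(sz)/s$ is strictly decreasing on $(0,1]$. In particular, $x\mapsto(e^x-1)L(x)/x$ is strictly decreasing on $(0,\infty)$.*

*Proof.* Put $x=s\nu$, $y=sz$, $u=1-e^{-x}$ and $y_0=x-u$. The function $x-1+e^{-x}$ is convex and vanishes at zero, so $y_0\le y$. The logarithmic derivative of the function in the lemma, multiplied by $s$, is
$$\frac{y_0}{u}-\frac{y}{(e^y-1)L(y)}.$$
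The inequality $\log(1/v)\le(1-v)/\sqrt v$ at $v=1-e^{-y}$ gives $(e^y-1)L(y)\le\sqrt{1-e^{-y}}$. Since $y/\sqrt{1-e^{-y}}$ is increasing, the subtracted term is at least $y_0/\sqrt{1-e^{-y_0}}$. Finally, $e^{-y_0}=(1-u)e^u>1-u^2$, so this exceeds $y_0/u$. The second claim is the case $z=\nu$. ∎

### B. Properties of the Rates

**Proof of (3).** The choice $z=\nu$ in the definition of $I_{\rm NC}$ gives $I_{\rm B}$, and it is not the maximizer. This proves the first inequality.

For the second, let $N\sim\mathrm{Poisson}(\nu)$, and let $Y$ be the outcome of a test containing $N$ defectives. Their mutual information is $C(\nu)$. Let $q_z(\cdot\mid0)$ be the $\mathrm{Poisson}(z)$ law, and let $q_z(\cdot\mid1)$ be this law conditioned to be positive. Then
$$\mathbb E\Big[\log\frac{q_z(N\mid Y)}{P_N(N)}\Big]=\mathbb E\Big[N\log\frac z\nu+\nu-z+YL(z)\Big]=wL(z)-D_z(\nu).$$
Hence $C(\nu)-wL(z)+D_z(\nu)$ is the conditional relative entropy of $P_{N\mid Y}$ with respect to $q_z$. Equality of the two laws at $Y=1$ forces $z=\nu$. Equality at $Y=0$ would then make $N$ and $Y$ independent, which is false. The argument also applies at $\rho=0$.

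**Location of $\nu^*$.** We have $E_{\rm NC}'(\nu)=\frac a{1-a}(\psi(a)-\nu)$, where
$$\psi(a)=-\frac{(1-a)\log(1-a)}{a}=1-\sum_{j\ge1}\frac{a^j}{j(j+1)}$$
is decreasing and less than one. So $E_{\rm NC}'(\nu)<0$ for $\nu\ge1$.

By Lemma 5, $\psi(e^{-\nu})/\nu=(e^\nu-1)L(\nu)/\nu$ is strictly decreasing, and it equals one at $\nu=\log2$. Since $a<e^{-\nu}$, we get $E_{\rm NC}'(\nu)>0$ for $\nu\le\log2$. Thus $\nu^*\in(\log2,1)$. The same calculation shows that at $\rho=0$ the unique maximizer is $\log2$, with value $(\log2)^2$.

**The bound on $\theta_0$.** By convexity in $1-\rho$, we have $E^*\le(1-\rho)(\log2)^2$. Also,
$$I_{\rm NC}(\nu^*)\ge(1-\rho)\phi(1-e^{-\nu^*})\ge(1-\rho)\phi(1-1/e)>0.289\,(1-\rho).$$
Therefore $\theta_0(\rho)<0.4805/(0.4805+0.289)<5/8$.

**The last sentence of Theorem 3.** If $\theta\le1/2$, then $\frac{1-\theta}{\theta}I_{\rm NC}\ge I_{\rm NC}$. The first condition of Theorem 3 then reduces to the threshold of Theorem 1.

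At $\rho=0$ and $\nu=\log2$, the choice $z=1/4$ gives $I_{\rm NC}>0.49>(\log2)^2$. By continuity, there is $\rho_0>0$ such that $I_{\rm NC}(\nu^*)\ge E^*$ for all $\rho<\rho_0$. For such $\rho$ and $\theta>1/2$, the first condition with $\nu=\nu^*$ allows every rate below $\frac{1-\theta}{\theta}E^*\ge R_{\rm NC}$.

Finally, if $\theta\ge E^*/(E^*+J(\nu^*))$, then the second condition with $\nu=\nu^*$ allows the same rates.

## References

[1] J. Scarlett and O. Johnson, "Noisy non-adaptive group testing: A (near-)definite defectives approach," *IEEE Trans. Inf. Theory*, 2020. arXiv:1808.09143.

[2] M. Aldridge, L. Baldassini, and O. Johnson, "Group testing algorithms: Bounds and simulations," *IEEE Trans. Inf. Theory*, 2014.

[3] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," *Found. Trends Commun. Inf. Theory*, 2019.

[4] O. Johnson, M. Aldridge, and J. Scarlett, "Performance of group testing algorithms with near-constant tests per item," *IEEE Trans. Inf. Theory*, 2019.

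[5] O. Gebhard, O. Johnson, P. Loick, and M. Rolvien, "Improved bounds for noisy group testing with constant tests per item," arXiv:2007.01376.

[6] J. Chen and J. Scarlett, "Exact thresholds for noisy non-adaptive group testing," arXiv:2401.04884.

[7] A. Coja-Oghlan, M. Hahn-Klimroth, L. Hintze, D. Kaaser, L. Krieg, M. Rolvien, and O. Scheftelowitsch, "Noisy group testing via spatial coupling," arXiv:2402.02895.

[8] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Information-theoretic and algorithmic thresholds for group testing," arXiv:1902.02202.

[9] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," *Combin. Probab. Comput.*, 2021.

[10] M. Lovig and I. Zadik, "On the MCMC performance in Bernoulli group testing and the random max set-cover problem," arXiv:2410.09231.

[11] D. McMorrow and J. Scarlett, "Optimal non-adaptive group testing with one-sided error guarantees," arXiv:2506.10374.

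[12] G. D. Forney, "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inf. Theory*, 1968.

[13] I. Csiszár and P. Narayan, "Channel capacity for a given decoding metric," *IEEE Trans. Inf. Theory*, 1995.

[14] R. Ahlswede, N. Cai, and Z. Zhang, "Erasure, list, and detection zero-error capacities for low noise and a relation to identification," *IEEE Trans. Inf. Theory*, 1996.

[15] M. S. Pinsker and A. Yu. Sheverdyaev, "Transmission capacity with zero error and erasure," *Probl. Inf. Transm.*, 1970.

[16] C. Bunte, A. Lapidoth, and A. Samorodnitsky, "The zero-undetected-error capacity approaches the Sperner capacity," arXiv:1309.4930.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[18] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik, "A second moment proof of the spread lemma," arXiv preprint, 2022.

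[19] M. Mézard and C. Toninelli, "Group testing with random pools: Optimal two-stage algorithms," *IEEE Trans. Inf. Theory*, 2011.

[20] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," *IEEE Trans. Inf. Theory*, 2019.

[21] S. Cai, M. Jahangoshahi, M. Bakshi, and S. Jaggi, "Efficient algorithms for noisy group testing," *IEEE Trans. Inf. Theory*, 2017.

[22] V. Guruswami and H.-P. Wang, "Nonadaptive noise-resilient group testing with order-optimal tests and fast-and-reliable decoding," arXiv:2311.08283.

[23] D. Malioutov and M. Malyutov, "Boolean compressed sensing: LP relaxation for group testing," in *Proc. ICASSP*, 2012.

[24] J. Feldman and C. Stein, "LP decoding achieves capacity," in *Proc. SODA*, 2005.
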